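# When Is the Newton Step an Average of Coreset Newton Steps?

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order coresets aim to cut the cost of training by replacing the Newton step of a large dataset with a nonnegative combination of preconditioned gradients computed from small parts of it. We ask how large the parts must be if the combination is chosen from the curvature alone and must be correct for all gradients. When each example has a rank-one Hessian, volume sampling gives an exact formula with $d$ examples per part, where $d$ is the number of parameters. We show that this has no analogue in any higher rank. Already for rank two, exactness requires $N=d(d+1)/2$ examples per part in the worst case, as many as it takes to reproduce the entire Hessian. For parts of every size $2d\le b\le N$, the optimal worst-case relative bias is $\Theta\big(d(1/b-1/N)\big)$. The lower bound holds for every sampling and weighting rule. We also characterize all exact formulas for positive definite Hessians. Finally, softmax regression with $m$ features needs $m$ examples per part for two classes, but $\Theta(K^2m^2)$ in the worst case for $K\ge3$ classes.

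## 1. Introduction

The cost of training grows with the size of the dataset, and coreset methods reduce it by working with small weighted subsets. First-order methods such as CRAIG (Mirzasoleiman et al., 2020) rest on a simple identity: the full gradient $g$ is the sum of the per-example gradients $g_i$. Selecting a coreset then amounts to approximating a sum by a few of its terms.

AdaCore (Pooladzandi et al., 2022) brings curvature into the selection. Given per-example Hessians $H_i$ with sum $H$, it looks for a small set $S$ and weights $\gamma_j\ge0$ such that

$$H^{-1}g\approx\sum_{j\in S}\gamma_jH_j^{-1}g_j.\tag{1}$$

No identity stands behind (1), since $H^{-1}g$ is an average of the vectors $H_i^{-1}g_i$ with *matrix* weights. A natural remedy is to precondition small weighted groups of examples together. Here, we ask how large the groups must be before the Newton step becomes an ordinary average of their Newton steps. As in the first-order case, we want one formula that holds for all values of the gradients.

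For rank-one Hessians, as in binary logistic regression, the answer is classical: groups of $d$ examples suffice. Multiclass and multi-output models have Hessians of higher rank, and they raise two difficulties. First, the classical formula uses the multilinearity of a determinant in the weights of the examples, which fails in rank two. Second, a lower bound must cover dependent sampling with arbitrary weights. Known lower bounds on the bias treat particular independent samplers, on data for which another sampler has no bias at all.

We determine the exact worst-case group size for every rank. It is $d$ for rank one, and $N=d(d+1)/2$ for every rank from two to $d$. Below this threshold, the least bias achievable with groups of size $b\ge2d$ is

$$\Theta\Big(d\Big(\frac1b-\frac1N\Big)\Big).$$

The constants are absolute, with no logarithms and no dependence on conditioning or on the number of examples.

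Next, we show that the obstruction occurs in familiar settings. For positive definite Hessians, an average can be exact only if each of its groups reproduces the full Hessian up to scale. For softmax regression, adding a third class raises the required group size from linear to quadratic in the number of features.

## 2. Related Work

CRAIG and GradMatch (Killamsetty et al., 2021) select subsets that match the full gradient. AdaCore applies the facility-location objective of CRAIG to the vectors $H_i^{-1}g_i$, and its convergence theorems assume that the error in (1) is small. It has long been known that a matrix-weighted average can leave the convex hull of its arguments (Chamberlain & Leamer, 1976). Carathéodory's theorem gives weighted subsets of size $O(d^2)$ that preserve a Hessian exactly (Maalouf et al., 2019).

The closest work concerns rank-one Hessians. A formula going back to Jacobi writes a least-squares solution as a convex combination of solutions on $d$ rows (Ben-Tal & Teboulle, 1990). Dereziński & Warmuth (2017; 2018) develop it into unbiased estimation by volume sampling. Determinantal averaging (Dereziński & Mahoney, 2019) removes the bias of inverse Hessians, again for randomly weighted rank-one terms.

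Other work bounds the bias of independent sampling. Zhang et al. (2013) analyze uniform splitting for smooth losses, with constants that depend on conditioning. Dereziński et al. (2021, Theorem 10) and Niu et al. (2026, Theorem 4.2) prove that a particular approximate leverage score sampler has bias $\Omega(d/b)$, for the inverse Hessian and the least-squares solution respectively. By reweighting the sampled rows, Niu et al. (2025; 2026) reduce this bias to $\tilde O((d/b)^{3/2})$, conditionally on a high-probability event. In contrast, we show that in rank two no sampler and no reweighting improves on order $d/b$ for $b\le N/2$. To our knowledge, this is the first such bound that holds for all samplers.

## 3. Background and Problem Setting

Consider a loss $\mathcal L(w)=\sum_{i=1}^nl_i(w)$ at a fixed point $w\in\mathbb R^d$. Example $i$ has a nonzero Hessian $H_i\succeq0$ and a gradient $g_i$. We assume that $H=\sum_iH_i\succ0$, and we write $g=\sum_ig_i$ and $p=H^{-1}g$. The gradients are *admissible* if $g_i\in\operatorname{range}(H_i)$ for all $i$. This holds for least squares, for logistic and softmax regression, and whenever all $H_i\succ0$.

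For weights $t\in\mathbb R^n_{\ge0}$, let

$$H_t=\sum_it_iH_i,\qquad g_t=\sum_it_ig_i,\qquad p_t=H_t^{-1}g_t.$$

We call $t$ a *coreset* if $H_t\succ0$. Its *size* is its number of nonzero entries. Rescaling $t$ does not change $p_t$.

A *scheme of size $b$* is a probability distribution on finitely many coresets of size at most $b$. It may depend on the Hessians in any way, but not on the gradients. It is *exact* if $\mathbb E\,p_t=p$ for all admissible gradients. Finite support costs nothing, because the mean of an integrable random linear map is a finite convex combination of its values.

Write $\|v\|_A^2=v^\top Av$, and let $A^+$ denote the pseudoinverse. We measure error against the spread of the per-example preconditioned gradients,

$$\sigma^2=\sum_i\|H_i^+g_i-p\|_{H_i}^2=\min_{q\in\mathbb R^d}\sum_i\|g_i-H_iq\|^2_{H_i^+}.\tag{2}$$

The *bias* of a scheme is the least $\epsilon$ such that

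$$\|\mathbb E\,p_t-p\|_H\le\epsilon\,\sigma\quad\text{for all admissible gradients.}\tag{3}$$

This definition is invariant under linear reparametrization. For least squares, $\sigma$ is the norm of the optimal residual, the usual normalization. If $g_i=H_iq$ for all $i$, then $\sigma=0$ and every $p_t$ equals $q$. Hence any nonnegative combination satisfying (3) has total weight one, and restricting to probability distributions loses nothing.

When all the Hessians have rank one, the Jacobi formula reads

$$p=\sum_{|B|=d}\frac{\det H_{\mathbf 1_B}}{\det H}\;p_{\mathbf 1_B},\tag{4}$$

where $\mathbf 1_B$ is the indicator of $B$ and terms with zero determinant are omitted. This is an exact scheme of size $d$, and no smaller coreset exists.

## 4. Averaging Second-order Coresets

We first show why single examples do not suffice. We then describe exact schemes, and finally give matching bounds on the bias of small ones. The proofs are in the appendices.

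### 4.1. When Per-example Preconditioning Fails

Groups of fewer than $d$ examples can fail even if they are chosen after seeing the gradients.

**Proposition 4.1.** *Let $d\ge2$.*

*(a) If all $H_i\succ0$, then for any given gradients, $p$ is a convex combination of the steps $p_t$ of coresets of size at most $d$.*

*(b) For every $\eta\in(0,1)$, there are Hessians with eigenvalues in $[1-\eta,1+\eta]$ and gradients with $p\neq0$, such that $p^\top p_t\le0$ for every coreset of size less than $d$.*

In case (b), no nonnegative combination of these steps is closer to $p$ than the zero vector. In particular, the error in (1) can be at least $\|H^{-1}g\|$ for all $S$ and $\gamma$, with a condition number arbitrarily close to one.

### 4.2. Exact Second-order Averages

There is one easy way to build an exact scheme. If $H_t=H$ for all its coresets and $\mathbb E\,t=\mathbf 1$, then $\mathbb E\,p_t=H^{-1}\mathbb E\,g_t=p$. For invertible Hessians, the setting of (1), there is no other way.

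**Theorem 4.2.** *Assume that all $H_i\succ0$. A scheme is exact if and only if its coresets can be rescaled so that $H_t=H$ for each of them and $\mathbb E\,t=\mathbf 1$. For Lebesgue-almost every choice of positive definite Hessians, the smallest exact scheme has size $\min\{n,N\}$, where $N=d(d+1)/2$.*

### 4.3. Scaling up to Multiclass Models

Consider unregularized softmax regression with $K$ classes and $m\ge2$ features. We fix the last logit at zero, so that $d=(K-1)m$. The Hessians have rank $K-1$ and do not depend on the labels. A scheme is therefore a way of selecting examples before labelling them. For $K=2$, Eq. (4) gives an exact scheme of size $m$.

**Theorem 4.3.** *Let $K\ge3$, $R=\binom K2$ and $M=\binom{m+1}2$. An exact scheme of size $RM$ always exists. Conversely, there are feature vectors and a parameter value for which every scheme with $\mathbb E\,p_t=p$ for all labellings has size at least $(R-1)M+1$.*

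The two bounds differ by a factor less than $3/2$, which tends to one as $K$ grows. For example, a last layer with 64 features and 10 classes has $d=576$, while its worst-case size lies between 91,521 and 93,600.

### 4.4. Extracting Coresets with Small Bias

Our construction first draws a coreset that matches the Hessian exactly, and then removes examples one at a time. The first stage is a form of balanced sampling (Deville & Tillé, 2004). The second borrows backward elimination from reverse iterative volume sampling (Dereziński & Warmuth, 2018) and pairwise updates from pivotal sampling (Deville & Tillé, 1998).

Set $\Lambda=d$. If $\alpha I\preceq H_i\preceq\beta I$ for all $i$, with $\alpha>0$, one may instead set $\Lambda=\beta/\alpha$.

**Algorithm 1.**

1. Write $\mathbf 1$ as a convex combination of vertices of the polytope $\{t\ge0:H_t=H\}$. Draw a vertex $t$ with these probabilities.
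2. While $t$ has size $k>b$:
   - Set $A_i=t_iH_t^{-1/2}H_iH_t^{-1/2}$ and $T=\{i:t_i>0,\ \|A_i\|\le3\Lambda/(2k)\}$.
   - Draw a uniformly random ordered pair of distinct indices $i,j\in T$.
   - Double $t_i$ and set $t_j=0$.

### 4.5. Bias and Convergence Analysis

**Theorem 4.4.** *Let $N_0\le N$ be the dimension of the linear span of the Hessians. If $b\ge N_0$, Algorithm 1 is exact. If $2\Lambda\le b<N_0$, its bias is at most $\theta e^{\theta/2}$, where*

$$\theta=42\Lambda\Big(\frac1b-\frac1{N_0}\Big)\le21.$$

Our main result is that this is optimal as soon as rank two is allowed.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For all $d\ge2$ and $d\le b\le N$, there are Hessians of rank at most two for which every scheme of size $b$ has bias at least*

$$c\,d\Big(\frac1b-\frac1N\Big).$$

*In particular, for each $2\le r\le d$, the least size that guarantees an exact scheme for Hessians of rank at most $r$ is exactly $d(d+1)/2$.*

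The hard instance has one example for each vertex and each edge of a complete graph, and one direction lies in the range of every Hessian. Gradients along that direction force the vertex weights to be nearly equal. The vertices then act as a single example of full rank. Strict convexity of matrix inversion forces the weighted graph Laplacian to be close to that of the complete graph, so every omitted edge adds to the bias.

The bias determines the loss to which averaged Newton steps converge. Let $l_i(w)=\frac12\|B_i^\top w-y_i\|^2$, where $B_i$ has full column rank and $y_i$ has at most $r\le d$ entries. Let $w_*$ minimize $\mathcal L$.

**Corollary 4.6.** *For a scheme with bias $\epsilon$ and a step size $\eta\in(0,1]$, the iteration $w\leftarrow w-\eta\,\mathbb E\,p_t$ converges to a point $\bar w$. The supremum of $\mathcal L(\bar w)/\mathcal L(w_*)$ over the responses is $1+\epsilon^2$, where $0/0$ is read as $1$. For $2d\le b\le N$, the best worst-case ratio with schemes of size $b$ is therefore $1$ if $r=1$, and*

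$$1+\Theta\big(d^2(1/b-1/N)^2\big)\quad\text{if } r\ge2.$$

**Which restrictions matter.** The quadratic threshold relies on three features of a scheme. For positive definite Hessians, dropping any one of them brings the size down to at most $d$.

- If the weights may depend on the gradients, Proposition 4.1(a) applies.
- If an example may be split into separately weighted rank-one pieces, Eq. (4) applies to the pieces.
- If steps may be combined with negative coefficients, note that $F(t)=\operatorname{adj}(H_t)g_t$ is a homogeneous polynomial of degree $d$. Möbius inversion gives $F(\mathbf 1)=\sum_{|S|\le d}\sum_{B\subseteq S}(-1)^{|S\setminus B|}F(\mathbf 1_B)$. This is an exact signed formula, since $F(t)=\det(H_t)\,p_t$ for $t\ne0$.

## 5. Conclusion

We determined when the Newton step can be written, for all gradients at once, as an average of the Newton steps of small weighted subsets. Subsets of size $d$ suffice in rank one, whereas every higher rank requires $d(d+1)/2$ in the worst case. We also found the optimal bias, up to constants, for all sizes $b\ge2d$. For $d\le b<2d$ we prove only the lower bound. We have not analyzed the variance or the running time of Algorithm 1, and our rank-two and softmax lower bounds concern worst-case data.

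## A. Proofs of Theorems

Auxiliary notation is local to each proof.

### A.1. Proof of Proposition 4.1

Normalize all coresets so that $\sum_it_i=1$.

(a) The steps of coresets of size at most $d$ form a compact set. If $p$ is outside its convex hull, there is a vector $u\ne0$ with $u^\top(p_t-p)>0$ for all these coresets.

Let $r_i=g_i-H_ip$. These vectors sum to zero, so their convex hull contains the origin. Take the largest $\lambda\ge0$ for which $-\lambda u$ lies in this hull. That point lies in a face of dimension at most $d-1$. By Carathéodory's theorem, $-\lambda u=\sum_it_ir_i$ for some $t$ of size at most $d$. Then $u^\top(p_t-p)=-\lambda u^\top H_t^{-1}u\le0$, a contradiction.

(b) Let $z_1,\dots,z_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex centered at the origin, with $\|z_i\|=\eta$ and inradius $\zeta>0$. Set

$$H_i=\begin{pmatrix}1&z_i^\top\\ z_i&I\end{pmatrix},\qquad g_i=e_1-\frac{H_ie_1}{1-\zeta^2}.$$

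The eigenvalues of $H_i$ lie in $[1-\eta,1+\eta]$. We have $H=dI$ and $p=-\frac{\zeta^2}{1-\zeta^2}e_1$. If $t$ has size less than $d$, then $z=\sum_it_iz_i$ lies on the boundary of the simplex, so $\|z\|\ge\zeta$. By the Schur complement formula,

$$e_1^\top p_t=\frac1{1-\|z\|^2}-\frac1{1-\zeta^2}\ge0.\qquad\blacksquare$$

### A.2. Proof of Theorem 4.2

An exact scheme must inherit the symmetries of the full Hessian, in the following sense.

**Lemma A.1.** *Suppose that $\Gamma H\Gamma^\top=H$ and that $\Gamma$ maps each $\operatorname{range}(H_i)$ into itself. Then every coreset in the support of an exact scheme satisfies $\Gamma H_t\Gamma^\top=H_t$.*

*Proof.* Exactness means that $\mathbb E[t_iH_t^{-1}]v=H^{-1}v$ for all $i$ and all $v\in\operatorname{range}(H_i)$. Apply this to the columns of $\Gamma H_i\Gamma^\top$ and sum over $i$ to get

$$\mathbb E\big[H_t^{-1}\Gamma H_t\Gamma^\top\big]=I.$$

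The matrix inside the expectation is similar to a positive definite matrix, and its determinant is $(\det\Gamma)^2=1$. By the AM–GM inequality, its trace is at least $d$, with equality only if it is the identity. Its expected trace is $d$, so it is always the identity. ∎

If all $H_i\succ0$, the lemma applies to $\Gamma=H^{1/2}OH^{-1/2}$ for every orthogonal $O$. Thus $H^{-1/2}H_tH^{-1/2}$ commutes with all orthogonal matrices and is a multiple of $I$. Rescale so that $H_t=H$. Exactness then says $\mathbb E\,t=\mathbf 1$. The converse was noted in Section 4.2.

Now fix $S$ with $|S|<\min\{n,N\}$, and pick $j\notin S$. Given the other Hessians, the condition $H\in\operatorname{span}\{H_i:i\in S\}$ confines $H_j$ to a proper affine subspace of the symmetric matrices. So for almost all Hessians, every coreset of an exact scheme has size at least $\min\{n,N\}$. Theorem 4.4 attains this size. ∎

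### A.3. Proof of Theorem 4.3

Write $v^{\otimes2}=vv^\top$. Let $f_1,\dots,f_{K-1}$ be the standard basis of $\mathbb R^{K-1}$, and let $f_K=0$. An example with features $x$, label $k$ and predicted probabilities $\pi_1,\dots,\pi_K$ has gradient $(\sum_l\pi_lf_l-f_k)\otimes x$. Its Hessian is

$$A(x)\otimes xx^\top,\qquad A(x)=\sum_{k<l}\pi_k\pi_l\,(f_k-f_l)^{\otimes2}\succ0.$$

These Hessians span a space of dimension at most $RM$, so Theorem 4.4 gives the upper bound.

Changing the label of example $i$ changes $g_i$ by a vector $(f_k-f_l)\otimes x_i$, and such vectors span $\operatorname{range}(H_i)=\mathbb R^{K-1}\otimes x_i$. Since $\mathbb E\,p_t-p$ is linear in the gradients, a scheme that is correct for all labellings is exact.

**The parameters.** Let the logit of class $k$ be $\omega_k\langle h,x\rangle$, where $\omega_k=2^k-2^K$ and $h=(1,2,\dots,m)$. For $j=1,\dots,R$, let $A_j=j^2A(x)$ for any $x$ with $\langle h,x\rangle=j$.

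The matrices $(f_k-f_l)^{\otimes2}$, $k<l$, form a basis of the symmetric matrices of order $K-1$. In this basis, $A_j$ is a positive multiple of $(e^{j(\omega_k+\omega_l)})_{k<l}$. The $R$ sums $\omega_k+\omega_l$ are distinct, so $A_1,\dots,A_R$ are linearly independent by the Vandermonde determinant.

**The features.** Let $\lambda=m(m+1)^2$. Assign to each $j$ a decomposition of $\lambda I_m$:

$$
\begin{aligned}
j=1:&\quad \lambda\sum_ae_a^{\otimes2},\\
j=2:&\quad (m+1)^2\Big[\mathbf 1^{\otimes2}+\sum_{a<c}(e_a-e_c)^{\otimes2}\Big],\\
j\ge3:&\quad m\Big[\sum_a(e_a+\mathbf 1)^{\otimes2}+(m+2)\sum_{a<c}(e_a-e_c)^{\otimes2}\Big].
\end{aligned}
$$

In each line the rank-one terms are linearly independent. For the second line, multiply a vanishing combination by $\mathbf 1$ and then inspect its off-diagonal entries. The terms of the third line are the images of the basis $\{e_a^{\otimes2}\}\cup\{(e_a-e_c)^{\otimes2}\}$ under congruence by $I+\mathbf 1\mathbf 1^\top$.

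Every term has the form $q\,v^{\otimes2}$, where $q$ is a positive integer and $\langle h,v\rangle$ is a nonzero integer. For each term of decomposition $j$, include $q\langle h,v\rangle^2$ examples with features $x=jv/\langle h,v\rangle$. Their Hessians sum to $A_j\otimes q\,v^{\otimes2}$. Hence $H=\bar A\otimes\lambda I$, where $\bar A=\sum_jA_j$.

**The size of an exact scheme.** Lemma A.1 applies to $\Gamma=(\bar A^{1/2}O\bar A^{-1/2})\otimes I$ for every orthogonal $O$. So for each coreset of an exact scheme, $(\bar A^{-1/2}\otimes I)H_t(\bar A^{-1/2}\otimes I)$ commutes with every $O\otimes I$. Orthogonal matrices span all square matrices, and therefore $H_t=\bar A\otimes X$ for some $X\succ0$.

We also have $H_t=\sum_jA_j\otimes X_j$, where $X_j$ is a combination of those terms of decomposition $j$ that are represented in the coreset. Independence of the $A_j$ gives $X_j=X$ for all $j$. Now $X_1$ is diagonal and $X_2$ has $\mathbf 1$ as an eigenvector, so $X$ is a positive multiple of $I$. By independence within each decomposition, every term must be represented. The number of terms is

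$$m+\Big(\binom m2+1\Big)+(R-2)M=(R-1)M+1.\qquad\blacksquare$$

### A.4. Proof of Theorem 4.4

The set in step 1 is bounded because every $H_i$ has positive trace. At a vertex, the Hessians with positive weight are linearly independent, so the size is at most $N_0$. After step 1 we have $H_t=H$ and $\mathbb E\,t=\mathbf 1$, so the scheme is exact at that point. This proves the first claim.

**One removal.** Condition on a coreset $t$ of size $k>b\ge2\Lambda$. Since $\sum_iA_i=I$, we have $\sum_i\|A_i\|\le d$. If $\alpha I\preceq H_i\preceq\beta I$, we also have $\|A_i\|\le\beta t_i/(\alpha\sum_jt_j)$. Thus $\sum_i\|A_i\|\le\Lambda$ for either choice of $\Lambda$.

Put $\ell=3\Lambda/(2k)<3/4$. Markov's inequality gives $|T|>k/3\ge1$, so a pair can be drawn. Let $t'$ be the new weights and $\Delta=A_i-A_j$. Then $\mathbb E\,t'=t$ and $\|\Delta\|\le\ell$, and

$$H_{t'}=H_t^{1/2}(I+\Delta)H_t^{1/2}\succ0.$$

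Define

$$r_i=t_iH_t^{-1/2}(g_i-H_ip_t),\qquad \sigma_t^2=\min_q\sum_it_i\|g_i-H_iq\|_{H_i^+}^2.$$

The minimum is attained at $q=p_t$. We have $\sum_ir_i=0$, which gives

$$p_{t'}-p_t=H_t^{-1/2}(I+\Delta)^{-1}(r_i-r_j).$$

Admissibility gives $\|r_i\|^2\le\|A_i\|\,t_i\|g_i-H_ip_t\|^2_{H_i^+}$. Also $\Delta^2\preceq2A_i^2+2A_j^2\preceq2\ell(A_i+A_j)$. Since $i$ and $j$ are each uniform on $T$, and $4\ell/|T|\le18\Lambda/k^2$,

$$\mathbb E\,\Delta^2\preceq\frac{18\Lambda}{k^2}I,\qquad\mathbb E\|r_i-r_j\|^2\le\frac{18\Lambda}{k^2}\sigma_t^2.$$

Exchanging $i$ and $j$ changes the signs of both $\Delta$ and $r_i-r_j$. Writing $(I+\Delta)^{-1}=(I-\Delta)(I-\Delta^2)^{-1}$ and cancelling the odd terms, we obtain

$$\mathbb E(I+\Delta)^{-1}=I+\mathbb E\big[\Delta^2(I-\Delta^2)^{-1}\big],$$

$$\mathbb E\big[(I+\Delta)^{-1}(r_i-r_j)\big]=-\mathbb E\big[\Delta(I-\Delta^2)^{-1}(r_i-r_j)\big].$$

Let $\theta_k=42\Lambda/k^2$. Using $\|(I-\Delta^2)^{-1}\|\le16/7$ and Cauchy–Schwarz, we get, for every $u\in\mathbb R^d$,

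$$\mathbb E\,H_{t'}^{-1}\preceq(1+\theta_k)H_t^{-1},\qquad\big|u^\top(\mathbb E\,p_{t'}-p_t)\big|\le\theta_k\|u\|_{H_t^{-1}}\,\sigma_t.\tag{5}$$

**All removals.** Index the rounds by $k=N_0,\dots,b+1$, and do nothing in round $k$ if the size is already less than $k$. We have $\sum_k\theta_k\le\theta$. By the first inequality in (5), $\mathbb E\,H_t^{-1}\preceq e^\theta H^{-1}$ in every round. Since $\mathbb E\,t=\mathbf 1$ throughout, taking $q=p$ shows that $\mathbb E\,\sigma_t^2\le\sigma^2$. Summing the second inequality in (5) and applying Cauchy–Schwarz gives

$$|u^\top(\mathbb E\,p_t-p)|\le\theta e^{\theta/2}\|u\|_{H^{-1}}\sigma$$

for the output $t$. Taking the supremum over $\|u\|_{H^{-1}}\le1$ completes the proof. ∎

### A.5. Proof of Theorem 4.5

Lemma B.1 below provides, in each dimension $k\ge2$, a family of $k(k+1)/2$ rank-two Hessians. Any scheme for that family that omits $J$ examples in expectation has bias at least $c_1J/k^3$, where $c_1>0$ is absolute.

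Suppose first that $b\ge N/8$, and use the family with $k=d$. The bias is at least $c_1(N-b)/d^3$. Since $bN\ge d^4/32$, this is at least $\frac{c_1}{32}d(1/b-1/N)$.

Now suppose that $d\le b<N/8$. Let $k=\lceil8b/d\rceil$, so that $8\le k\le\min\{d,9b/d\}$. Place $\lfloor d/k\rfloor\ge d/(2k)$ copies of the $k$-dimensional family on disjoint blocks of coordinates. For each unused coordinate $a$, add one example with Hessian $e_ae_a^\top$.

The copies contain at least $dk/4\ge2b$ examples in total. Hence a scheme of size $b$ omits, in expectation, at least half the examples of some copy. Its restriction to that copy is a scheme with no larger bias, as one sees by setting all other gradients to zero. The bias is therefore at least $c_1/(4k)\ge c_1d/(36b)$.

The bound is positive for $b<N$, and Theorem 4.4 gives exactness for $b=N$. This proves the last claim. ∎

### A.6. Proof of Corollary 4.6

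Let $w^{(t)}$ minimize $\sum_it_il_i$. Then $p_t=w-w^{(t)}$, so the iteration converges to $\bar w=\mathbb E\,w^{(t)}$. Moreover,

$$\mathcal L(\bar w)-\mathcal L(w_*)=\tfrac12\|\mathbb E\,p_t-p\|_H^2,\qquad\mathcal L(w_*)=\tfrac12\sigma^2.$$

As the responses vary, the gradients take all admissible values. So the supremum of the ratio is $1+\epsilon^2$. The rest follows from Eq. (4) and Theorems 4.4 and 4.5. ∎

## B. Bounding the Number of Omitted Examples

Fix $d\ge2$. Let $y=\mathbf 1/\sqrt d$, $Q=yy^\top$ and $P=I-Q$. Take one example for each vertex $a$ and each edge $ac$ of the complete graph on $\{1,\dots,d\}$, with Hessians

$$H_a=e_ae_a^\top+\frac1dQ,\qquad H_{ac}=\frac1d(e_a-e_c)(e_a-e_c)^\top+\binom d2^{-1}Q.$$

These are $N$ matrices of rank two, and their sum is $H=2P+3Q$. All implied constants below are absolute.

**Lemma B.1.** *If a scheme for these Hessians has bias $\epsilon$, then the expected number of examples with weight zero is $O(d^3\epsilon)$.*

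*Proof.* For a coreset $t$, let $\tau$ be the mean vertex weight, $s$ the mean edge weight, and $s_a$ the mean weight of the edges at $a$. Put $\mu=\tau+s$. Then

$$H_t=D+L+\mu Q,\qquad D=\operatorname{diag}(t_a),\qquad L=\frac1d\sum_{a<c}t_{ac}(e_a-e_c)(e_a-e_c)^\top.$$

We have $Ly=0$ and $L\preceq2\operatorname{diag}(s_a)$. Rescale each coreset so that

$$y^\top H_ty=2\tau+s=3.$$

Thus $0\le\tau\le3/2$ and $\mu=3-\tau$.

Let $u_a=Pe_a/\|Pe_a\|$. Direct calculation gives $u_a^\top Lu_a=s_a$ and

$$\mu_a:=u_a^\top H_tu_a=t_a+s_a-\frac{t_a-\tau}{d-1}.\tag{6}$$

The numbers $\mu_a$ are positive, satisfy $\mu_a\ge s_a$, and have mean $\mu$. Set

$$x_a=t_a-\tau,\quad m_a=\mu_a-\mu,\quad\nu_a=\mu+\mu_a,\quad X=\sum_a\frac{x_a^2}{\nu_a},\quad Y=\sum_a\frac{m_a^2}{\nu_a}.$$

Finally, define

$$\delta=3y^\top H_t^{-1}y-1,\qquad U=\sum_at_a\,u_a^\top H_t^{-1}u_a,$$

$$\Phi=U-d\Big(\frac12+\frac34(\tau-1)\Big)+108\,d\,\delta.$$

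Steps 1–3 show that every coreset has $\Phi\ge0$ and omits $O(d^2\Phi)$ examples. Step 4 shows that $\mathbb E\,\Phi=O(d\epsilon)$.

**Step 1: $\delta$ controls the spread of the vertex weights.** Let $\xi_a=x_a/\nu_a$, let $\bar\xi$ be the mean of these numbers, and put $v=P\xi$. Then $v^\top H_ty=v^\top Dy=X/\sqrt d$.

Since $t_a\le d\tau$, Eq. (6) gives $t_a+s_a+\tau\le\mu_a+2\tau\le2\nu_a$. Using $d\bar\xi^2\le\sum_a\xi_a^2$, we get

$$v^\top H_tv=\sum_at_a(\xi_a-\bar\xi)^2+\xi^\top L\xi\le2\sum_a(t_a+\tau+s_a)\xi_a^2\le4X.$$

The vector $f=y-v/(4\sqrt d)$ therefore satisfies $y^\top f=1$ and $f^\top H_tf\le3-X/(4d)$. By Cauchy–Schwarz,

$$1\le(y^\top H_t^{-1}y)(f^\top H_tf)\le(1+\delta)\Big(1-\frac X{12d}\Big).$$

It follows that

$$\delta\ge\frac X{12d}\ge0.\tag{7}$$

**Step 2: a lower bound on $\Phi$.** Expanding the squares verifies the identity

$$U=\sum_a\frac{t_a}{\mu_a}+Z,\qquad Z=\sum_a\frac{t_a}{\mu_a^2}\,\|H_tu_a-\mu_au_a\|^2_{H_t^{-1}}.$$

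Because $2m_a/\nu_a-m_a/\mu_a=m_a^2/(\mu_a\nu_a)\ge0$, we have

$$\frac{t_a}{\mu_a}=\frac{t_a}\mu\Big(1-\frac{m_a}{\mu_a}\Big)\ge\frac{t_a}\mu\Big(1-\frac{2m_a}{\nu_a}\Big).$$

From $\sum_am_a=0$ and $\nu_a=2\mu+m_a$, we get $\sum_am_a/\nu_a=-Y/(2\mu)$. Substitute $t_a=\tau+x_a$, and apply Cauchy–Schwarz and then AM–GM. For $\tau>0$ this yields

$$\sum_a\frac{t_a}{\mu_a}\ge\frac{d\tau}\mu+\frac\tau{\mu^2}Y-\frac2\mu\sqrt{XY}\ge\frac{d\tau}\mu+\frac\tau{2\mu^2}Y-\frac2\tau X.$$

Since $\mu=3-\tau$, we also have

$$\frac\tau\mu=\frac12+\frac34(\tau-1)+\frac{3(\tau-1)^2}{4\mu}.$$

If $\tau\ge1/4$, combine these relations with $\mu\le3$ and with $108d\delta\ge9X$, which follows from (7). The result is

$$\Phi\ge Z+X+\frac Y{72}+\frac d4(\tau-1)^2.\tag{8}$$

If $\tau<1/4$, then $U\ge0$ and $\delta\ge0$ give $\Phi\ge d/16\ge1/8$ directly. In both cases $\Phi\ge0$.

**Step 3: $\Phi$ controls the omitted examples.** Let $c_0<1/8$ be a sufficiently small positive absolute constant. If $\Phi>c_0$, the number of omitted examples is at most $N\le d^2\Phi/c_0$.

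Suppose that $\Phi\le c_0$, so that (8) holds. Then $m_a^2\le72\Phi(6+|m_a|)$. For small $c_0$ this forces $|m_a|\le1$, so $\mu_a\le4$ and $\nu_a\le7$. By (8),

$$\sum_ax_a^2+\sum_am_a^2+(\tau-1)^2=O(\Phi).$$

For small $c_0$, it follows that $s=3-2\tau$ and every $t_a$ lie in $[1/2,3/2]$. In particular, no vertex is omitted.

Moreover, $\|H_t\|\le\frac32+2\max_as_a+\mu\le13$. Thus $Z\le\Phi$ implies $\sum_a\|H_tu_a-\mu_au_a\|^2=O(\Phi)$, and so

$$\|(H_t-\mu I)P\|_F^2\le\sum_a\|H_tu_a-\mu u_a\|^2=O(\Phi).$$

Since $(H_t-\mu I)P=(D-\tau I)P+(L-sP)$, we conclude that $\|L-sP\|_F^2=O(\Phi)$. The off-diagonal entries of $L-sP$ are $(s-t_{ac})/d$. Each omitted edge therefore contributes $2s^2/d^2\ge1/(2d^2)$ to this squared norm. Hence $O(d^2\Phi)$ edges are omitted.

**Step 4: the bias controls $\mathbb E\,\Phi$.** Taking $q=0$ in (2), we see that for all admissible gradients and all $u$,

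$$|u^\top(\mathbb E\,p_t-p)|\le\epsilon\,\|u\|_{H^{-1}}\Big(\sum_i\|g_i\|_{H_i^+}^2\Big)^{1/2}.\tag{9}$$

For any matrix $B$ and vector $z$, we have $\|Bz\|_{(BB^\top)^+}\le\|z\|$. Since $Pe_a=e_a-y/\sqrt d$ and $\|Pe_a\|^2\ge1/2$, the following vectors lie in the respective ranges and satisfy

$$\|y\|^2_{H_a^+}\le d,\qquad\|y\|^2_{H_{ac}^+}\le\binom d2,\qquad\|u_a\|^2_{H_a^+}\le4.$$

Also $\|y\|^2_{H^{-1}}=1/3$ and $\|u_a\|^2_{H^{-1}}=1/2$. We apply (9) to three choices of gradients, with all unspecified gradients equal to zero.

1. Take $g_a=2y/d$ for all vertices, $g_{ac}=y/\binom d2$ for all edges, and $u=y$. Then $g_t=g=3y$, so $u^\top(p_t-p)=\delta$. This gives $\mathbb E\,\delta\le\sqrt{5/3}\,\epsilon\le2\epsilon$.

2. Take $g_a=y/d$ for all vertices, and $u=3y$. Then $u^\top(p_t-p)=\tau(1+\delta)-1$, so $\mathbb E[\tau(1+\delta)]\ge1-2\epsilon$. Since $\tau\le3/2$ and $\delta\ge0$, the first choice gives $\mathbb E[\tau\delta]\le3\epsilon$. Hence $\mathbb E\,\tau\ge1-5\epsilon$.

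3. For a single vertex $a$, take $g_a=u_a$ and $u=u_a$. Then $\mathbb E[t_au_a^\top H_t^{-1}u_a]\le\frac12+2\epsilon$. Summing over $a$ gives $\mathbb E\,U\le d/2+2d\epsilon$.

Together, these bounds give

$$\mathbb E\,\Phi\le2d\epsilon+\tfrac{15}4d\epsilon+216\,d\epsilon\le222\,d\epsilon.$$

By Step 3, the expected number of omitted examples is $O(d^3\epsilon)$. ∎
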